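# The Price of Independent-Set Regret Bounds in Graphical Bandits with Multiple Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic graphical bandits with corruption level $C$, Lu, Wang, and Zhang (2021) proved an $\tilde O(H)+O(\alpha C)$ regret bound. Here $\alpha$ is the independence number and $H$ is the largest sum of inverse gaps over an independent set of sub-optimal arms. We ask how far $H$ can be lowered on instances with a unique optimal arm if the bound must survive, up to a factor $L$, on all instances. On every undirected graph, the answer is the value of a covering program with a budget constraint. We prove a lower bound that is local in the gaps, and an exponential-time algorithm matches it up to logarithmic factors in the regret and in $L$. In particular, the independent-set bound is incompatible with bounds based on domination. In the worst case, approximating both costs a factor $\tilde\Theta(\alpha^{2/3})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient algorithms that keep the bound also suffer $\Omega(K)$ regret on some $K$-armed problems where inefficient ones achieve an arbitrarily small power of $K$.

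## Introduction

In the multi-armed bandit problem, a learner finds the best of $K$ arms by trying them, and pays for each trial of an inferior arm. Graphical bandits (Mannor and Shamir 2011) add side observations: a played arm also reveals the rewards of its neighbors in a feedback graph. The learner can therefore choose where to observe each arm from.

Two ways of making this choice lead to two kinds of regret bounds. The first explores on independent sets. The Elise algorithm of Lu, Wang, and Zhang (2021) does so and tolerates adversarial corruptions. Its gap-dependent quantity $H$ charges nothing for optimal arms, however many there are. The second explores on a fractional dominating set chosen by a linear program (Buccapatnam, Eryilmaz, and Shroff 2014; Marinov, Mohri, and Zimmert 2022). With a unique optimal arm, the value of this program is $O(H)$, and it can be smaller than $H$ by a factor of order $\alpha$. Can Elise's bound be sharpened to this value without being lost on other instances?

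We show that it cannot. Suppose that a few similar generic ads each reveal the performance of many niche ads. The generic ads are the quickest way to find one outstanding niche ad. But if the niche ads are all equally good and the generic ones are worse, then $H$ is tiny, and a learner that respects $H$ has almost no budget for the generic ads. It must search the niche ads one at a time.

Call an algorithm *$L$-safe* if, on every uncorrupted instance, its regret is at most $LH$ with probability $0.9$. Elise is $L$-safe for a polylogarithmic $L$. Our results are as follows.

- **Every graph.** We give a lower bound for all $L$-safe algorithms (Theorem 1). An exponential-time algorithm attains it up to logarithmic factors in the regret and in $L$, and keeps the $O(\alpha C)$ corruption term (Theorem 3). For a unique optimal arm and comparable gaps, this identifies a graph parameter $\psi_L$ between the fractional domination number and $\alpha$ (Corollary 1).
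- **A tight trade-off.** In the worst case over graphs, $L$-safety costs a factor of about $1+\alpha/\sqrt L$ against the linear program (Corollary 2). Gaining a factor $s$ over the worst-case ratio $\alpha$ requires weakening the independent-set bound by about $s^2$.
- **A computational barrier.** Even where a safe improvement from order $K$ to $K^{1/q}$ exists, polynomial-time algorithms cannot always achieve it unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

The lower bounds use no corruption, so they apply whatever an algorithm's dependence on $C$. They concern finite horizons, not the asymptotic coefficient of $\ln T$.

## Related Work

### Stochastic Graphical Bandits

Caron et al. (2012) introduced UCB-N. Lykouris, Tardos, and Wali (2020) proved $\tilde O(H)$ bounds for UCB-N and Thompson Sampling by a layering argument. They also noted that these two algorithms do not achieve domination-based bounds. We show that, on suitable graphs, this failure follows from the $\tilde O(H)$ guarantee itself.

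The asymptotically optimal regret is given by a covering program (Buccapatnam, Eryilmaz, and Shroff 2014; Wu, György, and Szepesvári 2015). The closest work to ours is Marinov, Mohri, and Zimmert (2022). They proved a $\tilde\Omega(K^{1/8})$ separation between that program and finite-time regret, and observed that finite-time terms can be traded between instances. They also proposed a benchmark based on clipped gaps and local perturbations. We borrow both the clipping and the local notion of optimality. Our contribution is to determine the cost of imposing the independent-set guarantee, for every graph and every $L$.

Kocák and Carpentier (2023) characterized the unconstrained minimax regret at every horizon. Without side observations, Pareto frontiers were studied by Lattimore (2015), and adaptation to the number of optimal arms by Zhu and Nowak (2020) and Ji et al. (2026).

### Stochastic Learning with Adversarial Corruptions

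The corruption model is due to Lykouris, Mirrokni, and Paes Leme (2018). Elise extends the BARBAR algorithm of Gupta, Koren, and Talwar (2019) to graphs. For a unique optimal arm, Ito, Tsuchiya, and Honda (2022) and Dann, Wei, and Zimmert (2023) improved the dependence on $C$ in expectation, with a stochastic term of order $\alpha/\Delta_{\min}$ up to logarithms. Hu and Chen (2025) obtained an $O(C)$ term in expectation without uniqueness, with an additive $\tilde O(K/\Delta_{\min})$ term. These works address the corruption term of Elise's bound. We address the other term.

## Problem Setup

The learner knows an undirected graph $G$ on $[K]$ and the horizon $T$, where $K,T\ge2$. Let $\phi(a)$ consist of $a$ and its neighbors. Round $t$ has three steps.

1. A vector $r_t\in[0,1]^K$ with mean $\mu$ is drawn from a fixed distribution, independently of the past.
2. An adversary who sees $r_t$ and the past replaces it by $\tilde r_t\in[0,1]^K$.
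3. The learner draws an arm $I_t$ with fresh randomness and observes $\tilde r_t(a)$ for $a\in\phi(I_t)$.

Let $\mu^*=\max_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. Let $\mathcal A^*$ be the set of optimal arms and $\Delta_{\min}$ the smallest positive gap. The regret and the corruption level are

$$\mathrm R(T)=\sum_{t=1}^T\Delta(I_t),\qquad C=\sum_{t=1}^T\|\tilde r_t-r_t\|_\infty .$$

We write $x(W)=\sum_{a\in W}x(a)$, and $\alpha(W)$ for the independence number of the subgraph induced by $W$. The notation $\tilde O$ hides powers of $\ln(KT/\delta)$, where $\delta$ is the failure probability. For a vector $d$ that is positive outside a set $S$, let

$$H(d,S)=\max_{\mathcal I\text{ independent}}\ \sum_{a\in\mathcal I\setminus S}\frac1{d(a)},\qquad H=H(\Delta,\mathcal A^*).$$

**Definition 1 (Safe Algorithm)** *Let $L\ge1$. An algorithm is $L$-safe for $G$ and $T$ if $\Pr\{\mathrm R(T)\le LH\}\ge0.9$ on every uncorrupted instance.*

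By Theorem 1 of Lu, Wang, and Zhang (2021), Elise is $L$-safe with $L=3731\ln(30K\log_2T)\log_2T$ for $T\ge5$.

**Definition 2 (Profile)** *A profile is a vector $d\in(0,1]^K$. Its set of minimizers is denoted by $\mathcal B(d)$.*

**Definition 3 (Comparable Gaps)** *The class $\mathcal U_\eta$ consists of the instances with a unique optimal arm and all other gaps in $[\eta,2\eta]$.*

## Lower Bounds

A profile describes gaps that are known only to accuracy $\epsilon=\min_ad(a)$. At this accuracy, any nonempty $S\subseteq\mathcal B(d)$ could be the set of optimal arms. For such $S$, define

$$\Gamma_L(d,S)=\min_{x\ge0}\ \langle d,x\rangle\quad\text{s.t.}\quad x(\phi(v))\ge d(v)^{-2}\ \ \forall v,\qquad\sum_{a\notin S}d(a)x(a)\le L\,H(d,S).\tag{1}$$

We call these the *covering* constraints and the *budget* constraint. For $L=\infty$ the budget constraint is dropped.

**Theorem 1** *Let $d$ be a profile with minimum $\epsilon$ and $|\mathcal B(d)|\ge2$, and let $\varnothing\ne S\subseteq\mathcal B(d)$. For every $L$-safe algorithm, there is an uncorrupted Bernoulli instance on which*

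$$\Pr\Big\{\mathrm R(T)>\tfrac1{200}\min\{\Gamma_{200L}(d,S),\ \epsilon T\}\Big\}>\tfrac15 .$$

*This instance has a unique optimal arm, and every other arm $a$ has its gap in $[d(a)/4,\,d(a)/2]$.*

For a gap vector $\Delta$ with a unique optimal arm, let $\Delta^\xi(a)=\max\{\Delta(a),\xi\}$ and

$$\Psi_L(\Delta)=\sup_{\xi\in[\Delta_{\min},1]}\ \max_{\varnothing\ne S\subseteq\mathcal B(\Delta^\xi)}\Gamma_L(\Delta^\xi,S).$$

Thus $\Psi_\infty$ is the usual covering program, evaluated at clipped gaps. Constant profiles give a graph parameter:

$$\psi_L=\max_{S\neq\varnothing}\Gamma_L(\mathbf 1,S)=\max_{W\subsetneq[K]}\ \min_{x\ge0}\big\{x([K]):\ x(\phi(v))\ge1\ \forall v,\ \ x(W)\le L\,\alpha(W)\big\}.$$

Here $\psi_\infty$ is the fractional domination number $\gamma^*$. The indicator of an independent dominating set is feasible for every $W$. Hence $\gamma^*\le\psi_L\le i(G)\le\alpha$, where $i(G)$ is the smallest size of such a set.

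Efficient algorithms face a further obstacle.

**Theorem 2** *Fix an integer $q\ge2$ and let $T=K^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has both of the following properties for all large $K$.*

*(a) It is $K^{1/(5q)}$-safe on every graph with $K$ vertices.*

*(b) On every such graph with $i(G)\le K^{1/q}$, and every uncorrupted Bernoulli instance in $\mathcal U_{1/4}$, it has $\mathrm R(T)\le K/400$ with probability at least $0.9$.*

## Algorithm

We now show that Theorem 1 is tight. Our algorithm, budgeted exploration (Budge), takes its epochs and gap updates from BARBAR and Elise.

The new difficulty is that the solution of (1) depends on the unknown set of optimal arms. Gaps much smaller than the current accuracy also matter, because a solution may play many adjacent arms. Budge therefore spends half of each epoch on UCB-N and uses its average reward as a baseline, in the spirit of conservative bandits (Wu et al. 2016). In the other half, it solves (1) with $S$ equal to the candidate arms not yet shown to be below the baseline. The budget constraint pays for plays outside $S$. Plays inside $S$ are either poorly observed or nearly as good as UCB-N.

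Within epoch $m$, let $o_t(a)$ count the observations of $a$ in that epoch before round $t$, and let $\hat\mu_t(a)$ be their average. Define the index

$$u_t(a)=\begin{cases}\hat\mu_t(a)+\sqrt{\lambda/o_t(a)}&o_t(a)\ge\lambda/\epsilon_m^2,\\+\infty&\text{otherwise.}\end{cases}$$

The *leader* is an arm of $\mathcal B_m$ with the largest index.

**Algorithm 1** Budge

Input: confidence $\delta\in(0,1)$, horizon $T$, parameter $L\in[1,\infty]$.

Set $\lambda=800\ln(8KT^2/\delta)$ and $d_1=\mathbf 1$. For $m=1,2,\dots$, until $T$ rounds have been played:

1. Set $\epsilon_m=2^{1-m}$ and $\mathcal B_m=\mathcal B(d_m)$.
2. For each nonempty $S\subseteq\mathcal B_m$, let $x^S$ attain $\Gamma_{81L}(d_m,S)$. Let $V_m$ be the largest of these values and $n_m=\lceil\lambda V_m/\epsilon_m\rceil$.
3. For $n_m$ rounds, set $S_t=\mathcal B_m$ and play the leader. Let $\theta_m$ be the average reward received minus $\sqrt{\lambda/n_m}$.
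4. For $n_m$ more rounds, set $S_t=\{a\in\mathcal B_m:u_t(a)\ge\theta_m\}$, or $S_t=\mathcal B_m$ if this set is empty. Play each arm $a$ with probability $\lambda x^{S_t}(a)/n_m$, and the leader with the remaining probability. Let $q_t(a)$ be the resulting probability of observing $a$.
5. Summing over the rounds of Step 4, set
$$\bar r_m(a)=\min\Big\{1,\ \frac1{n_m}\sum_t\frac{\tilde r_t(a)\mathbb 1\{a\in\phi(I_t)\}}{q_t(a)}\Big\},\qquad\hat r_m=\max_a\Big(\bar r_m(a)-\frac{d_m(a)}{16}\Big),$$
and $d_{m+1}(a)=\max\{\epsilon_m/2,\ \hat r_m-\bar r_m(a)\}$.

The arm attaining $\hat r_m$ receives the value $\epsilon_{m+1}$, so each $d_m$ is a profile with minimum $\epsilon_m$. Step 4 is well defined because $x^S([K])\le V_m/\epsilon_m$.

**Theorem 3** *For every instance and adversary, with probability at least $1-\delta$, Budge with finite $L$ satisfies*

$$\mathrm R(T)\le O\big(\lambda\,(L+\ln T)\,H\ln T\big)+2400\,\alpha C.\tag{2}$$

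*If the optimal arm is unique, then on the same event, for any $L\in[1,\infty]$,*

$$\mathrm R(T)\le783\,\lambda\,\Psi_L(\Delta)\log_2T+2400\,\alpha C.\tag{3}$$

**Remark 1** With $\delta=0.1$, Budge is $\tilde O(L)$-safe. Conversely, let $T\ge\alpha/\Delta_{\min}^2$ and apply Theorem 1 to a profile $\Delta^\xi$ that nearly attains $\Psi_{200L}(\Delta)$. Every $L$-safe algorithm then has expected regret $\Omega(\Psi_{200L}(\Delta))$ on an instance whose positive gaps are within a factor 4 of $\Delta^\xi$. This is the local sense in which (3) is tight.

For comparable gaps, the upper and lower bounds refer to the same class of instances.

**Corollary 1** *Let $\eta\le1/4$ and $T\ge\alpha/\eta^2$. On every graph, every $L$-safe algorithm has expected regret $\Omega(\psi_{200L}/\eta)$ on some uncorrupted instance in $\mathcal U_\eta$. On every instance in $\mathcal U_\eta$, Budge with parameter $16L$ has regret $\tilde O(\psi_L/\eta)+O(\alpha C)$ with probability at least $1-\delta$.*

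**Corollary 2** *For every graph and every $\Delta$ with a unique optimal arm,*
$$\Psi_L(\Delta)\le\max\{3,\ \alpha\sqrt{2/L}\}\,\Psi_\infty(\Delta).$$
*On a star with $\alpha\ge2$ leaves and $T\ge400L\alpha$, every $L$-safe algorithm has expected regret $\Omega(\alpha/\sqrt L)\cdot\Psi_\infty(\Delta)$ on some uncorrupted instance $\Delta$ with a unique optimal arm.*

**Remark 2** Take $L=\alpha^{2/3}$. Budge is then within $\tilde O(\alpha^{2/3})$ of $H$ on all uncorrupted instances, and of $\Psi_\infty$ on those with a unique optimal arm. On stars with $T\ge400\alpha^{5/3}$, no algorithm is within $o(\alpha^{2/3})$ of both.

**Remark 3** The conflict is caused entirely by multiple optimal arms. With a unique optimal arm, Lemma 1(i) below gives $\Psi_\infty\le H+1/\Delta_{\min}\le2H$. So Budge with $L=\infty$ meets both bounds, up to logarithms, on all such instances.

## Theoretical Analysis

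### Preliminaries

**Lemma 1** *Let $d$ be a profile with minimum $\epsilon$, and let $\varnothing\ne S\subseteq\mathcal B(d)$.*

*(i) Program (1) is feasible, and $1/\epsilon\le\Gamma_L(d,S)\le H(d,\varnothing)\le\alpha/\epsilon$.*

*(ii) If $d'$ is a profile with $d/c\le d'\le cd$ and $S\subseteq\mathcal B(d')$, then $\Gamma_{c^4L}(d',S)\le c^3\,\Gamma_L(d,S)$.*

*Proof.* (i) We use Elise's greedy rule: repeatedly select a remaining arm with the smallest $d$, and delete it together with its neighbors. Put $x(a)=d(a)^{-2}$ on the selected arms, which are independent. Each $v$ has a selected $a\in\phi(v)$ with $d(a)\le d(v)$, so $x$ satisfies the covering constraints. It uses budget at most $H(d,S)$ and has value at most $H(d,\varnothing)$. Conversely, every feasible $x$ has $x([K])\ge\epsilon^{-2}$, and so has value at least $1/\epsilon$.

(ii) Multiply an optimal solution for $d$ by $c^2$, and use $H(d,S)\le cH(d',S)$. □

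For Budge, let $C_m$ be the corruption in epoch $m$ and $Z_m$ the regret in its Step 3. Define

$$\kappa_m=C_m\epsilon_m^2/\lambda,\qquad\rho_1=0,\qquad\rho_{m+1}=\rho_m/5+2\kappa_m .$$

Lemma 1 gives $\lambda/\epsilon_m^2\le n_m\le2\lambda V_m/\epsilon_m$. In particular, there are at most $\log_2T$ epochs. Let $\mathbb E_t$ denote expectation given everything before round $t$. The next proposition is proved in Appendix A.

**Proposition 1** *With probability at least $1-\delta$, the following hold in every epoch $m$.*

*(i) For all $a$, $\ \Delta(a)\le2d_m(a)+2\rho_m$ and $d_m(a)\le\max\{\epsilon_m,\ 2\Delta(a)+\epsilon_m/2+\rho_m\}$.*

*(ii) If $\kappa_m\le\epsilon_m/2$, every finite index satisfies $\mu(a)\le u_t(a)\le\mu(a)+2\sqrt{\lambda/o_t(a)}$. If in addition Step 3 is completed, then $\mu^*-Z_m/n_m-2\sqrt{\lambda/n_m}\le\theta_m\le\mu^*$.*

*(iii) For both $Y_t=\Delta(I_t)$ and $Y_t=\Delta(I_t)\mathbb 1\{I_t\notin S_t\}$, the sums over the epoch satisfy $\sum_tY_t\le2\sum_t\mathbb E_tY_t+\lambda$.*

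Call round $t$ *fresh* if $\Delta(I_t)>0$ and $o_t(I_t)\le100\lambda/\Delta(I_t)^2$. The following is a version of the layering argument of Lykouris, Tardos, and Wali (2020).

**Lemma 2** *The fresh rounds of an epoch have total regret at most $Q=101\lambda H(1+\ln T)$.*

*Proof.* Process these rounds in order. Give round $t$ the smallest color $j\ge1$ not used by an earlier one whose arm is in $\phi(I_t)$. Each such earlier round observed $I_t$, so $j\le o_t(I_t)+1\le101\lambda/\Delta(I_t)^2$. Thus $\Delta(I_t)\le(101\lambda/j)/\Delta(I_t)$. The arms of one color are distinct and independent, so color $j$ contributes at most $101\lambda H/j$. Sum over $j\le T$. □

### Proof of Theorem 1

Let $\nu_0$ have independent Bernoulli rewards, with mean $1/2$ on $S$ and mean $1/2-d(a)/4$ for $a\notin S$. Obtain $\nu_v$ by changing the mean of arm $v$ to $1/2+\epsilon/4$. Each $\nu_v$ has gaps as in the theorem. Write $P_0$ and $P_v$ for the laws of the interaction, and put

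$$h=H(d,S),\qquad\beta=\min\{\Gamma_{200L}(d,S),\epsilon T\}/200.$$

Suppose that $P_v\{\mathrm R(T)\le\beta\}\ge0.8$ for every $v$. We construct a feasible solution of (1) whose value is below the minimum.

Let $\sigma$ be the first round $t$ at which

$$\sum_{s\le t}d(I_s)>8\beta\qquad\text{or}\qquad\sum_{s\le t:\,I_s\notin S}d(I_s)>16Lh .$$

It exists because $\epsilon T>8\beta$. Let $F$ be the event that the second inequality holds at $\sigma$. On $\nu_0$ we have $H=4h$, so safety gives $P_0(F)\le0.1$. Let $y(a)$ be the expected number of plays of $a$ strictly before $\sigma$ under $P_0$. Then

$$\langle d,y\rangle\le8\beta,\qquad\sum_{a\notin S}d(a)y(a)\le16Lh.\tag{4}$$

Let $E_v$ be the event that $\sum_{s\le\sigma:\,I_s\ne v}d(I_s)\le4\beta$. Under $\nu_v$ each arm $a\ne v$ has gap at least $d(a)/4$, so $P_v(E_v)\ge0.8$. Outside $F$ the events $E_v$ are pairwise disjoint, since any two of them imply $\sum_{s\le\sigma}d(I_s)\le8\beta$. Hence there is an arm $v_0$ such that

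$$P_0(E_v)\le P_0(F)+\frac{1-P_0(F)}2\le0.55\qquad\text{for all }v\ne v_0 .$$

Consider the transcript consisting of $I_1,\dots,I_\sigma$ and the feedback of the rounds before $\sigma$. It determines $E_v$. For $v\ne v_0$, Pinsker's inequality shows that the divergence between its laws under $P_0$ and $P_v$ is at least $2(1/4)^2=1/8$.

The event $\{t<\sigma\}$ is determined before the feedback of round $t$ arrives. By the chain rule, the divergence therefore equals $y(\phi(v))$ times the divergence of one observation of $v$. By the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, one observation contributes at most $\frac43d(v)^2$. It follows that

$$11\,y(\phi(v))\ge d(v)^{-2}\qquad\text{for all }v\ne v_0.\tag{5}$$

Let $x$ be $11y$ with $d(v_0)^{-2}$ added at $v_0$. It satisfies every covering constraint. If $v_0\notin S$ then $1/d(v_0)\le h$, so by (4) it uses budget at most $176Lh+h\le200Lh$.

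Some $v\ne v_0$ belongs to $\mathcal B(d)$. For this arm, (4) and (5) give $1/\epsilon\le\langle d,11y\rangle\le88\beta$. Therefore

$$\langle d,x\rangle\le88\beta+1/\epsilon\le176\beta<\Gamma_{200L}(d,S),$$

which is a contradiction. □

### Proof of Theorem 2

It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{3/4}$ from those with independence number at most $n^{1/4}$ (Håstad 1999; Zuckerman 2007). Given such a graph $G_0$ with $n$ large, call its vertices hubs and set $K=n^q$. Form $G$ by adding $K-n$ pairwise non-adjacent outer vertices, each joined to each hub independently with probability $n^{-1/2}$. Let $d=\mathbf 1$, let $S$ be the set of outer vertices, and consider the instances $\nu_v\in\mathcal U_{1/4}$ from the preceding proof. Suppose that an algorithm has properties (a) and (b).

*Large independence number.* Fix a maximum independent set of $G_0$. It dominates the hubs. With probability at least $1-Ke^{-n^{1/4}}$ it also dominates $S$, and then $i(G)\le n=K^{1/q}$. By (b), $P_v\{\mathrm R(T)>K/400\}\le0.1$ for all $v$.

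*Small independence number.* By the Chernoff bound, with probability $1-o(1)$ each hub has at most $2Kn^{-1/2}$ neighbors in $S$. By (a), the algorithm is $L$-safe for $L=n^{1/5}$. Any feasible $x$ for $\Gamma_{200L}(\mathbf 1,S)$ puts weight at most $200n^{9/20}$ on the hubs. Summing the covering constraints over $S$ gives

$$x(S)\ge K-n-400Kn^{-1/20}\ge K/2 .$$

By Theorem 1, $P_v\{\mathrm R(T)>K/400\}>0.2$ for some $v$.

Simulating the algorithm $O(\ln K)$ times on each $\nu_v$ distinguishes the two cases with bounded error in polynomial time. □

### Proof of Theorem 3

Assume the event of Proposition 1. If every arm is optimal, the regret is zero, so we may assume $H\ge1$. Fix an epoch, drop its index, and denote its regret by $R$.

The leader has $d=\epsilon$, so $\sum_t\mathbb E_td(I_t)\le2n\epsilon+\lambda V\le5\lambda V$. Parts (i) and (iii) of the proposition, with $V\ge1$, give

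$$R\le2(10\lambda V+4n\rho)+\lambda\le21\lambda V+16\lambda V\rho/\epsilon.\tag{6}$$

Call the epoch *clean* if both $\rho$ and $\kappa$ are at most $\epsilon/2$.

**Epochs that are not clean.** Here $\epsilon<2(\rho+\kappa)$. Since $V\le\alpha/\epsilon$, inequality (6) yields $R\le58\alpha\lambda(\rho+\kappa)/\epsilon^2$. The quantities $z_m=\lambda\rho_m/\epsilon_m^2$ satisfy $z_1=0$ and $z_{m+1}=\frac45z_m+8C_m$, so $\sum_mz_m\le40C$. These epochs therefore contribute at most $58\alpha\sum_m(z_m+C_m)\le2400\alpha C$.

**Clean epochs: proof of (2).** Part (i) gives

$$\Delta(a)\le3d(a),\qquad d(a)\le2\Delta(a)+\epsilon.\tag{7}$$

In particular, $\mathcal A^*\subseteq\mathcal B$. By part (ii), $\mathcal A^*\subseteq S_t$ in every round.

Consider a round that is not fresh and plays a sub-optimal arm $a\in S_t$. As $\Delta(a)\le3\epsilon$, we have $o_t(a)>100\lambda/\Delta(a)^2>\lambda/\epsilon^2$. So the index of $a$ is finite, and it is below $\mu^*$. Thus $a$ is not the leader, and the round does not belong to Step 3. Lemma 2 now gives $Z\le Q$.

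For such a round in Step 4, we have $u_t(a)\ge\theta$ and $o_t(a)\le2n$. Hence

$$\Delta(a)\le\frac Zn+2\sqrt{\frac\lambda n}+2\sqrt{\frac\lambda{o_t(a)}}\le\frac Zn+5\sqrt{\frac\lambda{o_t(a)}}\le\frac Zn+\frac{\Delta(a)}2 .$$

These rounds cost at most $2Z$ in total. Adding the fresh rounds, all rounds with $I_t\in S_t$ cost at most $3Q$.

Arms outside $S_t$ are sub-optimal, so (7) gives $H(d,S_t)\le3H$. The leader always belongs to $S_t$. In Step 4, the budget constraint therefore gives

$$\mathbb E_t\big[\Delta(I_t)\mathbb 1\{I_t\notin S_t\}\big]\le\frac{3\lambda}n\sum_{a\notin S_t}d(a)x^{S_t}(a)\le\frac{729\lambda LH}n .$$

By part (iii), $R\le3Q+1458\lambda LH+\lambda$. Summing over the epochs proves (2).

**Clean epochs: proof of (3).** Let $a^*$ be the unique optimal arm. Let $\epsilon'$ be the second smallest entry of $d$, counting multiplicity. Put $d'=\max\{d,\epsilon'\}$ and $\xi=\min\{1,3\epsilon'\}$.

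By (7), every arm with $d(a)\le\epsilon'$ has $\Delta(a)\le\xi$. There are at least two such arms, so $\xi\ge\Delta_{\min}$, and also $\mathcal B\subseteq\mathcal B(\Delta^\xi)$. Again by (7), $\Delta^\xi/3\le d'\le3\Delta^\xi$. Lemma 1(ii) gives

$$\Gamma_{81L}(d',S)\le27\,\Psi_L(\Delta)\qquad\text{for all nonempty }S\subseteq\mathcal B.\tag{8}$$

If $|\mathcal B|\ge2$, then $d'=d$. By (6) and (8), $R\le29\lambda V\le783\lambda\Psi_L(\Delta)$.

Otherwise $\mathcal B=\{a^*\}$, and the leader incurs no regret. Let $x=x^{\mathcal B}$ and $\Gamma'=\Gamma_{81L}(d',\mathcal B)$. The profiles $d$ and $d'$ differ only at $a^*$. Adding $\epsilon^{-2}$ at $a^*$ to an optimal solution for $d'$ gives a feasible solution for $d$, so $\langle d,x\rangle\le\Gamma'+1/\epsilon$. We claim that

$$D:=\sum_{a\ne a^*}d(a)x(a)\le3\Gamma'.$$

If $\epsilon'<2\epsilon$, this follows from $1/\epsilon\le2/\epsilon'\le2\Gamma'$. If $\epsilon'\ge2\epsilon$, then $x([K])\ge\epsilon^{-2}$ gives $D/2\le\langle d,x\rangle-\epsilon\,x([K])\le\Gamma'$.

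Finally, part (iii), (7) and (8) give $R\le6\lambda D+\lambda\le487\lambda\Psi_L(\Delta)$. Summing over the epochs proves (3). □

### Proofs of the Corollaries

*Corollary 1.* Rescaling $x$ shows that $\Gamma_L(c\mathbf 1,S)=\Gamma_L(\mathbf 1,S)/c$. The lower bound is then Theorem 1 with $d=4\eta\mathbf 1$ and a maximizing $S$. For an instance in $\mathcal U_\eta$ and $\xi\ge\Delta_{\min}$, all entries of $\Delta^\xi$ lie in $[\xi,2\xi]$. Lemma 1(ii) gives $\Psi_{16L}(\Delta)\le8\psi_L/\eta$, and (3) applies. □

*Corollary 2.* Fix a profile $d$ with minimum $\epsilon$ and a nonempty $S\subseteq\mathcal B(d)$. Let $x$ attain $\Lambda=\Gamma_\infty(d,S)$, and put $s=\epsilon\Lambda$. There are three cases.

1. If $2s^2\ge L$, then $\Gamma_L(d,S)\le\alpha/\epsilon\le\alpha\sqrt{2/L}\,\Lambda$.
2. If $\Lambda\le LH(d,S)$, then $x$ is within budget and $\Gamma_L(d,S)=\Lambda$.
3. Otherwise $H(d,S)<\Lambda/L<1/(2s\epsilon)$. Every $a\notin S$ then has $d(a)>2s\epsilon$, so $x([K]\setminus S)\le1/(2\epsilon^2)$. Hence the restriction of $2x$ to $S$ covers every arm of $S$. Cover the other arms by the greedy solution on $G-S$, which costs at most $H(d,S)\le\Lambda$. The sum is feasible and has value at most $3\Lambda$.

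This proves the first claim.

On the star, let $S$ be the set of leaves. Let $d$ equal $\epsilon=(400L)^{-1/2}$ on $S$ and $1$ at the center, so that $H(d,S)=1$. With parameter $200L$, the center has weight at most $200L=1/(2\epsilon^2)$. Every leaf then needs weight at least $1/(2\epsilon^2)$, which gives

$$\Gamma_{200L}(d,S)\ge\alpha/(2\epsilon).\tag{9}$$

Theorem 1 yields an instance $\Delta$ with expected regret at least $\alpha/(2000\epsilon)$. Its positive gaps are at least $\epsilon/4$, so putting weight $16/\epsilon^2$ on the center shows that $\Psi_\infty(\Delta)\le16/\epsilon^2$. The ratio is $\Omega(\alpha\epsilon)=\Omega(\alpha/\sqrt L)$. □

## Examples

### Graphs Where Safety Is Free

An optimal fractional dominating set has entries at most 1. So $x(W)\le|W|\le\chi\,\alpha(W)$, where $\chi$ is the chromatic number, and $\psi_L=\gamma^*$ whenever $L\ge\chi$. On a $k$-regular graph, the constant vector $1/(k+1)$ is optimal and $|W|\le(k+1)\alpha(W)$, so $\psi_1=\gamma^*$. Thus, for instances in $\mathcal U_\eta$ on bipartite, planar or regular graphs, $\alpha$ can be replaced by $\gamma^*$ while keeping Elise's guarantee up to logarithms.

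On the graphs of Theorem 2(b), $\psi_1\le K^{1/q}$. By Theorem 3 and Corollary 1, Budge has both properties in Theorem 2 for large $K$, with regret $\tilde O(K^{1/q})$. That barrier is therefore purely computational.

### Graphs Where Safety Is Expensive

Take a clique of $k$ hubs and attach $\ell$ private leaves to each hub. Then $\gamma^*=k$ and $\alpha=k\ell\ge K/2$. Choosing $W$ to be the clique gives $\psi_L\ge\ell(k-L)$. If $k\ge400L$ and $T\ge16\alpha$, every $L$-safe algorithm has expected regret $\Omega(K)$ on some instance in $\mathcal U_{1/4}$. Without safety, $\tilde O(k)$ is achievable, however large $\ell$ is.

Safety also conflicts with gap-free optimality. On a star with at least $T$ leaves, Theorem 1 and (9) show that every $L$-safe algorithm has worst-case expected regret $\Omega(T/\sqrt L)$. The minimax regret there is $\tilde O(T^{2/3})$ (Kocák and Carpentier 2023).

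## Conclusion and Future Work

Among algorithms that retain the guarantee of Lu, Wang, and Zhang (2021) up to logarithms, $H$ can be lowered to $\Psi_L$, for polylogarithmic $L$, on instances with a unique optimal arm. In the local sense of Remark 1, only logarithmic factors in the regret and in $L$ remain to be gained. The limit comes from the way $H$ treats multiple optimal arms.

Budge keeps the $O(\alpha C)$ corruption term, and we do not know whether its two bounds can hold together with $O(C)$. It would also be useful to find the graph classes on which $\Psi_L$ is attainable in polynomial time.

## A Proof of Proposition 1

Fix an epoch, condition on the history before it, and drop its index. We use four concentration bounds. To define (b) and (c) for an unfinished epoch, let it continue without corruption after round $T$.

**(a)** For each arm $a$ and each $k\le T$, the average uncorrupted reward over the first $k$ observations of $a$, if they occur, is within $\frac12\sqrt{\lambda/k}$ of $\mu(a)$. Since $I_t$ is independent of $r_t$ given the past, Hoeffding's inequality bounds each failure probability by $2e^{-\lambda/2}$.

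**(b)** The average of $r_t(I_t)-\mu(I_t)$ over Step 3 has absolute value at most $\frac12\sqrt{\lambda/n}$. By the Azuma–Hoeffding inequality, this fails with probability at most $2e^{-\lambda/2}$.

**(c)** For each arm $a$,

$$|\bar r(a)-\mu(a)|\le d(a)/16+\kappa.\tag{10}$$

To see this, let $w=nd(a)^2/\lambda\ge1$. The covering constraint gives $1/q_t(a)\le w$ throughout Step 4. Given the past, $I_t$ is independent of $(r_t,\tilde r_t)$. Hence

$$X_t=\tilde r_t(a)\Big(\frac{\mathbb 1\{a\in\phi(I_t)\}}{q_t(a)}-1\Big)+r_t(a)-\mu(a)$$

is a martingale difference with $|X_t|\le2w$ and $\mathbb E_tX_t^2\le(w-1)+\frac14\le w$. For $s=nd(a)/16$, the inequality of Freedman (1975) gives

$$\Pr\Big\{\Big|\sum_tX_t\Big|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2nw+4ws/3}\Big)\le2e^{-\lambda/768}.$$

Before truncation at 1, the estimation error equals $\frac1n\sum_tX_t+\frac1n\sum_t(\tilde r_t(a)-r_t(a))$. The second term has absolute value at most $C_m/n\le\kappa$. Truncation cannot increase the error, so (10) fails with probability at most $2e^{-\lambda/768}$.

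**(d)** For $Y_t\in[0,1]$ we have $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$. Thus $\exp\sum_t(Y_t-2\mathbb E_tY_t)$ is a supermartingale, and each inequality in part (iii) fails with probability at most $e^{-\lambda}$.

A union bound over all epochs gives total failure probability at most $8KT^2e^{-\lambda/800}=\delta$. Assume that no failure occurs. Then part (iii) holds.

*Part (ii).* If $\kappa\le\epsilon/2$ and $k\ge\lambda/\epsilon^2$, corruption changes an average of $k$ rewards by at most

$$\frac{C_m}k\le\frac\lambda{2\epsilon k}\le\frac12\sqrt{\frac\lambda k}.$$

With (a), this gives $|\hat\mu_t(a)-\mu(a)|\le\sqrt{\lambda/o_t(a)}$ whenever the index is finite. With (b), it places the average reward of Step 3 within $\sqrt{\lambda/n}$ of $\mu^*-Z/n$. Both claims follow.

*Part (i).* We use induction on $m$, following Gupta, Koren, and Talwar (2019). The case $m=1$ holds because $d_1=\mathbf 1$. Let $a^*$ be any optimal arm. By (10),

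$$\mu^*-d_m(a^*)/8-\kappa_m\le\hat r_m\le\mu^*+\kappa_m .$$

The induction hypothesis implies $d_m(a)\le2\Delta(a)+\epsilon_m+\rho_m$ for all $a$. Therefore

$$\hat r_m-\bar r_m(a)\le\Delta(a)+\frac{d_m(a)}{16}+2\kappa_m\le2\Delta(a)+\frac{\epsilon_{m+1}}2+\rho_{m+1},$$

which gives the upper bound on $d_{m+1}(a)$. In the other direction, using $3/16\le1/5$,

$$d_{m+1}(a)\ge\Delta(a)-\frac{d_m(a^*)}8-\frac{d_m(a)}{16}-2\kappa_m\ge\frac78\Delta(a)-\frac38\epsilon_{m+1}-\rho_{m+1}.$$

Since $\epsilon_{m+1}\le d_{m+1}(a)$, we obtain $\Delta(a)\le\frac{11}7d_{m+1}(a)+\frac87\rho_{m+1}$. This completes the induction. □
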